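# Conditionally tight bounds for repeated sensitivity analysis of the Wagner–Whitin lot-sizing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classical sensitivity analysis tells how far one parameter of a lot-sizing problem can move before a production plan ceases to be optimal. We study what happens when the parameters keep moving. Consider the Wagner–Whitin model with $n$ periods, and suppose that there is always an optimal plan whose lots cover at most $w$ periods. We show that the optimal cost can be recomputed after each change in $O(\min\{n,\,w^2\log w\log n\})$ time. Our main result is that, for every fixed $0<\gamma\le1$ and $w=\lceil n^\gamma\rceil$, no polynomial improvement is possible unless satisfiability of general Boolean formulas can be decided exponentially faster than by exhaustive search. The lower bound allows amortization and arbitrary polynomial preprocessing. It holds even if only demands change and one only asks whether the initial plan is still optimal. Under the same hypothesis, checking a plan against $n$ scenarios for two fixed demands takes $n^{2-o(1)}$ time, whereas linear time suffices for one demand.

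*Keywords.* Economic lot-sizing, sensitivity analysis, dynamic algorithms, conditional lower bounds.

## 1. Introduction

The dynamic lot size model of Wagner and Whitin [20] asks for a cheapest way to meet known demands in $n$ periods, given setup costs and linear holding costs. Its original $O(n^2)$ algorithm stood for three decades, until Aggarwal and Park [4], Federgruen and Tzur [11] and Wagelmans, Van Hoesel and Kolen [19] solved it in linear time.

The data of such a model are rarely final. This led Van Hoesel and Wagelmans [18] to compute, for each individual parameter, the range in which an optimal plan stays optimal. For most types of change they need only $O(\log n)$ time per parameter, far less than the cost of solving the problem again. Richter [17] studied simultaneous changes of costs that are the same in all periods.

Individual ranges answer only the first question a planner faces. Once one forecast has been revised, the other ranges are out of date, even if the plan has survived. One would like to carry the analysis along, and decide after every revision whether the plan is still optimal. The question is whether the structure of the problem allows this to be done much faster than starting afresh.

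We determine the complexity of this task up to factors $n^{o(1)}$, subject to a hypothesis on Boolean satisfiability. Suppose that lots of at most $w$ periods always suffice. An update can then be processed in time $\min\{n,w^2\}$, up to logarithmic factors (Theorem 2.3). For each polynomial relation $w=\lceil n^\gamma\rceil$ we prove a matching conditional lower bound (Theorem 4.2). In particular, once lots may cover $\sqrt n$ periods, solving from scratch is essentially the best one can do. If the optimal cost has to be reported, this holds even when setup and holding costs are constant over time.

Under the same hypothesis, and without a restriction on the lots, the difficulty already appears with two parameters. Testing a plan against $n$ scenarios for two fixed demands, or two fixed holding costs, requires essentially as much time as solving $n$ separate instances (Theorem 4.3). So does computing the optimal cost for $n$ given pairs of setup cost reductions (Theorem 4.4).

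The hypothesis is that satisfiability of formulas with $v$ variables and size $s$ cannot be decided in time $2^{(1-\delta)v}s^{O(1)}$ for any $\delta>0$. Formula satisfiability was developed as a source of lower bounds by Abboud, Hansen, Vassilevska Williams and Williams [3] and by Abboud and Bringmann [1]. The choice matters. The 3SUM and all-pairs shortest paths hypotheses have been refuted [6], and subexponential algorithms have been reported for conjunctive normal forms of bounded clause width (see [15]). To our knowledge, none of these results gives such an algorithm for general formulas. Our reductions are deterministic and do not depend on the hypothesis.

We know of no earlier polynomial lower bound for updating lot-sizing solutions. The closest results are the conditional lower bounds for dynamic planar shortest paths [2], longest increasing subsequences [13] and time warping [8]. The Wagner–Whitin problem is a concave least-weight subsequence problem, one of the easy cases in the study of static dynamic programs by Künnemann, Paturi and Schneider [16]. Its Monge property is of the kind that yields sublinear update times in planar graphs [10], so one might have expected the same here.

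The idea of the proof is to construct instances in which consecutive production periods behave like beads joined by equal springs. Changing a demand applies a force to one bead. Two opposite forces stretch all springs between them and move the beads to a new arithmetic progression. We let short progressions test truth assignments. We then schedule the forces so that, on average, a few updates make every part of the horizon test a new batch of assignments.

Section 2 defines the problems and gives the algorithm. Section 3 develops the tools for the lower bounds, which are derived in Section 4. Section 5 summarizes the results and lists some open questions.

## 2. The economic lot-sizing problem

### 2.1. Definition and formulations

Period $i=1,\dots,n$ has a demand $d_i$, a setup cost $f_i$ and a unit holding cost $h_i$. All are nonnegative, and $d_1>0$. Marginal production costs are constant and are omitted. Backlogging is forbidden, and the initial and final inventories are zero.

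By the zero-inventory property [20] we may describe a *plan* by its setup periods $1=i_0<i_1<\dots<i_r$. Put $i_{r+1}=n+1$. The *lot* produced in period $i_k$ covers the periods $i_k,\dots,i_{k+1}-1$. Define
$$H_i=\sum_{t<i}h_t,\qquad D_i=\sum_{t<i}d_t\qquad(i=1,\dots,n+1).$$
A plan is a path from $1$ to $n+1$ in the network whose arcs $(i,j)$, $i<j$, have cost
$$l_{ij}=f_i+\sum_{t=i}^{j-1}h_t(D_j-D_{t+1}).$$
The cost of the plan is therefore
$$\sum_{k=0}^{r}f_{i_k}+\sum_{k=1}^{r+1}D_{i_k}(H_{i_k}-H_{i_{k-1}})-\sum_{t=1}^nh_tD_{t+1}.\tag{1}$$
The last sum is the same for all plans. Inserting a setup $j$ between consecutive nodes $i$ and $k$ of a path changes the cost by
$$f_j-(H_j-H_i)(D_k-D_j).\tag{2}$$
For $i<i'<j<j'$ we have the Monge inequality
$$l_{ij'}+l_{i'j}-l_{ij}-l_{i'j'}=(H_{i'}-H_i)(D_{j'}-D_j)\ge0.\tag{3}$$

An *update* gives a new value to one $d_i$, $f_i$ or $h_i$. We consider two problems in which an instance is preprocessed and then undergoes a sequence of updates.

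*Reoptimization.* Report the optimal cost after every update.

*Monitoring.* An optimal plan of the initial instance is given. Report after every update whether its setup periods still form an optimal plan. The algorithm may stop at the first negative answer.

Any method that can supply the current sensitivity range of a requested parameter solves the monitoring problem. Lower bounds for monitoring therefore apply to all such methods.

An instance is *$w$-bounded* if it has an optimal plan in which no lot covers more than $w$ periods. When $w$ is specified, all instances in the sequence are assumed to be $w$-bounded. For $w=n$ this is no restriction.

Arithmetic operations take unit time. The instances in our lower bounds have integer data bounded by a polynomial in $n$, so words of $O(\log n)$ bits suffice.

A *formula* is a binary tree with $\wedge$ and $\vee$ at its internal nodes and literals at its leaves.

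**Formula hypothesis.** There is no $\delta>0$ for which satisfiability of formulas with $v$ variables and $s$ leaves can be decided in time $2^{(1-\delta)v}s^{O(1)}$.

### 2.2. An algorithm for short lots

Let $2\le w\le n$. We maintain a tree of distance tables. The ingredients are familiar: divide and conquer on monotone minimizers, as in [7], and the monotonicity of arc counts in Monge networks (see for instance [9]).

Give arc $(i,j)$ the vector length
$$(\max\{0,j-i-w\},\ l_{ij},\ 1),$$
and compare lengths lexicographically. Let $\operatorname{dist}(i,j)$ be the resulting distance. Shortest paths use only arcs with $j-i\le w$, and all shortest paths between two given nodes have the same number of arcs. In a $w$-bounded instance, the second component of $\operatorname{dist}(1,n+1)$ is the optimal cost. The Monge inequality holds in each component, and hence for the vectors.

Fix a source $i$. *Level* $k$ consists of the nodes whose shortest paths from $i$ have $k$ arcs. Every shortest path from $i$ reaches level $k$ after exactly $k$ arcs.

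**Lemma 2.1.** (a) *The levels are consecutive intervals, each with at most $w$ nodes.*

(b) *Let $X$ be a level and $Y$ a later level. The smallest node of $X$ on a shortest path from $i$ to $j$ is a nondecreasing function of $j\in Y$.*

**Proof.** Let $\pi(j)$ be the smallest predecessor of $j$ on a shortest path from $i$. Suppose that $j<j'$ and $\pi(j')<\pi(j)$. By the Monge inequality, exchanging these predecessors does not increase the total length of the two paths. Both new paths are then shortest, which contradicts the choice of $\pi(j)$. So $\pi$ is nondecreasing.

The level number of $j$ is one more than that of $\pi(j)$. By induction it is nondecreasing in $j$. Every node of a level lies at most $w$ positions beyond the last node of the preceding level. This proves (a).

By monotonicity of $\pi$, the node $k$ steps before $j$ on any shortest path is at least $\pi^k(j)$, and this value is attained. Since $\pi^k$ is nondecreasing, (b) follows. $\square$

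Divide the nodes into *windows* $Z_1,Z_2,\dots$ of $2w$ consecutive nodes, the last one possibly shorter. If there is only one window, we solve from scratch. For $a<b$, let $M_{ab}$ be the table of distances from $Z_a$ to $Z_b$.

We use the following result of Galil and Giancarlo [12]. For arc lengths that satisfy the Monge inequality, the forward shortest path recursion on $m$ consecutive nodes can be evaluated in $O(m\log m)$ time, also when the values at some nodes are prescribed.

**Lemma 2.2.** *The table $M_{a,a+1}$ can be computed in $O(w^2\log w)$ time. For $a<b<c$, the table $M_{ac}$ can be computed from $M_{ab}$, $M_{bc}$ and the data of $Z_c$ in the same time.*

**Proof.** After computing local partial sums in $O(w)$ time, we can evaluate any arc within two adjacent windows in constant time. Running the forward recursion from each node of $Z_a$ proves the first claim.

For the second, fix $i\in Z_a$. The table $M_{ab}$ gives the levels of the nodes of $Z_b$. By Lemma 2.1(a), the second level that meets $Z_b$ lies entirely in $Z_b$. Call it $X$. Then
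$$\operatorname{dist}(i,j)=\min_{x\in X}\{\operatorname{dist}(i,x)+\operatorname{dist}(x,j)\}\qquad(j\in Z_c).$$
Thus the distance and level of any one node $j$ can be found in $O(w)$ time. Binary search identifies, in $O(w\log w)$ time, the parts of $Z_c$ in the first two levels that meet it.

On each part, the smallest minimizer $x$ is monotone in $j$ by Lemma 2.1(b). Evaluate the middle node $j$, split $X$ at its minimizer, and recurse. This gives all distances in these parts in $O(w\log w)$ time.

Every remaining node of $Z_c$ has its optimal predecessors in $Z_c$. One run of the forward recursion completes the row of $i$. There are $2w$ rows. $\square$

Store the tables $M_{a,a+1}$ at the leaves of a balanced binary tree, and combine them towards the root by Lemma 2.2. The root contains $\operatorname{dist}(1,n+1)$. An update affects at most two leaves and their ancestors.

For monitoring we also need the cost of the given plan. If period $t$ lies in the lot covering $i,\dots,j-1$, then the coefficients of $d_t$ and $h_t$ in this cost are $H_t-H_i$ and $D_j-D_{t+1}$. A tree of partial sums provides these in $O(\log n)$ time. Together with the option of applying a linear time algorithm after every update, this gives our upper bound.

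**Theorem 2.3.** *For $w$-bounded instances, reoptimization and monitoring can be performed with $O(nw\log w)$ preprocessing time and $O(\min\{n,\,w^2\log w\log n\})$ worst-case time per update.*

## 3. Preliminary results for the lower bounds

### 3.1. Instances with a quadratic objective

Any sequence of $n+1$ points that increases strictly in both coordinates can serve, after translation, as the sequence $(H_i,D_i)$. We therefore describe instances by their points. We divide the points into consecutive *clusters*. The first and the last point each form a cluster on their own, and the other clusters are called *inner*.

**Lemma 3.1.** *Suppose that, in each coordinate, points of the same cluster differ by at most $L/12$, and points of consecutive clusters differ by at least $L$ and at most $5L$. Let all setup costs be $L^2/2$, except that each inner cluster may have one period with setup cost zero. Then every optimal plan has exactly one setup in each inner cluster. If the cluster has a period with setup cost zero, the setup is in that period.*

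**Proof.** If a plan skips an inner cluster, then by (2) inserting a setup there lowers the cost by at least $L^2-L^2/2$.

Next consider a plan that visits every cluster and has two consecutive setups in one cluster. One of them costs $L^2/2$. By (2), deleting it raises the holding cost by at most $5L\cdot L/12<L^2/2$. So this plan is not optimal either.

Finally, if an optimal plan avoided a period with setup cost zero, we could insert that period. This would give an optimal plan with two setups in one cluster. $\square$

**Lemma 3.2.** *In such an instance, let all $h_i$ be integers. Replace each period $i$ by $h_i$ periods with unit holding cost. Give the first of them demand $d_i$ and setup cost $f_i$, and the others demand zero and setup cost $L^2/2$. Then every original plan keeps its cost, and the optimal cost is unchanged.*

**Proof.** Stock that was held for one period at rate $h_i$ is now held for $h_i$ periods at rate 1. A setup in an added period can be postponed by one period without increasing the cost. It can be deleted if the next period has a setup or the horizon ends. Hence some optimal plan avoids the added periods. $\square$

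Let $K$ and $R$ be positive integers, and let $U_0,\dots,U_K$ be nonempty sets of integers in $[-R,R]$. For $u\in U_0\times\dots\times U_K$ and $\lambda\in\mathbb R^{K+1}$ define
$$J_\lambda(u)=\sum_{k=1}^K(u_k-u_{k-1})^2-\sum_{k=0}^K\lambda_ku_k.$$
We realize this function as a lot-sizing objective.

Put $L=50R$ and let all setup costs be $L^2/2$. Let $\alpha_k=\beta_k=2$ for $0\le k\le K$, with the exceptions $\beta_0=\alpha_K=1$. Given *gaps* $\Delta H_k$ and $\Delta D_k$, define
$$C_{-1}=(0,0),\qquad C_k=C_{k-1}+(\Delta H_k,\Delta D_k)\qquad(k=0,\dots,K+1).$$
The first point of the instance is $C_{-1}$ and the last is $C_{K+1}$. For $0\le k\le K$, inner cluster $k$ consists of the points
$$C_k+(\alpha_ku,\ \beta_ku),\qquad u\in U_k.$$
The *standard* gaps are $\Delta H_0=\Delta D_{K+1}=4L$, and $2L$ in all other cases.

**Lemma 3.3.** *Suppose that every gap is within $8R$ of its standard value, and define $\lambda$ by*
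$$2\lambda_k=\alpha_k\,\Delta D_{k+1}-\beta_k\,\Delta H_k\qquad(k=0,\dots,K).\tag{4}$$
*Then every optimal plan selects exactly one $u_k\in U_k$ for each $k$. The plan that selects $u$ costs $2J_\lambda(u)+\Gamma$, where $\Gamma$ does not depend on $u$.*

**Proof.** Within a cluster, coordinates differ by at most $4R\le L/12$. Between consecutive clusters they differ by at least $2L-12R\ge L$ and at most $4L+12R\le5L$. So Lemma 3.1 applies.

Write $\eta_k=\alpha_ku_k$ and $\xi_k=\beta_ku_k$, and let both be zero for $k=-1$ and $k=K+1$. Let $\bar D_k$ be the second coordinate of $C_k$. The only part of (1) that depends on $u$ is
$$\sum_{k=0}^{K+1}(\bar D_k+\xi_k)(\Delta H_k+\eta_k-\eta_{k-1}).$$
Its linear terms add up to
$$\sum_{k=0}^K(\Delta H_k\,\xi_k-\Delta D_{k+1}\,\eta_k)=-2\sum_{k=0}^K\lambda_ku_k.$$
Its quadratic terms add up to
$$2u_0^2+4\sum_{k=1}^{K-1}u_k^2+2u_K^2-4\sum_{k=1}^Ku_{k-1}u_k=2\sum_{k=1}^K(u_k-u_{k-1})^2.\qquad\square$$

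The standard gaps give $\lambda=0$. Any $\lambda$ with all $|\lambda_k|\le4R$ can be obtained from them in two ways.

*Demand version.* Add $2\lambda_k/\alpha_k$ to $\Delta D_{k+1}$ for every $k$. Changing one $\lambda_k$ then changes one demand, that of the last period of cluster $k$.

*Holding cost version.* Subtract $2\lambda_k/\beta_k$ from $\Delta H_k$ for every $k$. Changing one $\lambda_k$ then changes one holding cost, that of the last period before cluster $k$.

From now on let $W\ge3$ be an integer with $U_k\subseteq[-W,W]$ for all $k$. For integers $g_1,\dots,g_K$ in $[-W,W]$, define
$$Q_g(u)=\sum_{k=1}^K(u_k-u_{k-1}-g_k)^2,\qquad E(g)=\min\{Q_g(u): u\in U_0\times\dots\times U_K\}.$$
Put $g_0=g_{K+1}=0$ and $G=\sum_kg_k^2$, and let $\lambda(g)_k=2(g_k-g_{k+1})$. Then $|\lambda(g)_k|\le4W$, and summation by parts gives
$$J_{\lambda(g)}(u)=Q_g(u)-G.\tag{5}$$

The next lemma expresses a question about $E(g)$ as a question about one fixed plan.

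**Lemma 3.4.** *Add the element $\Omega=10KW^3$ to every $U_k$, and let $u^*=(\Omega,\dots,\Omega)$. Let $E(g)$ still refer to the original sets.*

(a) *Let $0\le E_0\le9K$ be an integer. Obtain $\lambda$ from $\lambda(g)$ by adding $\theta=(G-E_0+\frac12)/\Omega$ to entry $0$. Then $u^*$ minimizes $J_\lambda$ if and only if $E(g)\ge E_0$.*

(b) *If $\lambda_0=5KW$ and $|\lambda_k|\le4W$ for all $k\ge1$, then $u^*$ minimizes $J_\lambda$.*

**Proof.** Call $u$ *ordinary* if none of its entries is $\Omega$, and *mixed* if some but not all are.

(a) By (5) we may compare the values $Q_g(u)-\theta u_0$. For $u^*$ this value is $E_0-\frac12$. Both $G$ and $E_0$ lie in $[0,KW^2]$, so $|\theta|\Omega\le2KW^2$ and $|\theta|W\le\frac15$. The value of a mixed vector is at least $(\Omega-2W)^2-2KW^2>E_0$. The value of an ordinary vector is within $\frac15$ of the integer $Q_g(u)$. Hence some vector is better than $u^*$ exactly when $E(g)\le E_0-1$.

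(b) We have $\sum\lambda_k\ge KW$, $\sum|\lambda_k|\le9KW$ and $\Omega\ge90KW$. For ordinary $u$,
$$J_\lambda(u)-J_\lambda(u^*)\ge KW\Omega-9KW^2>0.$$
For mixed $u$,
$$J_\lambda(u)-J_\lambda(u^*)\ge(\Omega-W)^2-18KW\Omega\ge\Omega^2/4-\Omega^2/5>0.\qquad\square$$

When we use this lemma we take $R=\Omega$ in Lemma 3.3. To make the data integral, we multiply all setup costs by $2\Omega$, together with all demands in the demand version or all holding costs in the holding cost version. This multiplies the cost of every plan by $2\Omega$.

### 3.2. Formulas as mazes

A *maze* of side $m\ge1$ is a set of *cells* $(x,y)\in\{0,\dots,m\}^2$ that contains $(0,0)$ and $(m,m)$. Cell $(x,y)$ has *layer* $x+y$ and *offset* $x-y$. A *route* chooses one cell in each layer. If the offsets of these cells are $o_0,\dots,o_{2m}$, the *excess* of the route is
$$\sum_{j=1}^{2m}\big((o_j-o_{j-1})^2-1\big).$$
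Each difference is odd, so each term is zero or at least 8. The routes of excess zero are the lattice paths with unit steps to the right and upwards.

The following is a variant of the usual translation of formulas into grid reachability (compare [5]).

**Lemma 3.5.** *Given a formula $\Phi$ with $s$ leaves and a positive integer $P$, one can construct, in time polynomial in $s$ and $P$, a maze of side $O(s^2P)$ with the following properties. Each leaf has a wire, consisting of one cell in each of $2sP+1$ consecutive layers, and wires meet only in their end cells. On each wire choose any cell other than the ends, and call it the gate of that leaf. Then:*

(a) *An assignment satisfies $\Phi$ if and only if some route of excess zero avoids the gates of all false literals.*

(b) *Some route of excess 8 avoids all gates.*

**Proof.** We first obtain (a) by induction on the formula. For a leaf, take the bottom and right sides of a square of side $sP$. This is its wire.

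Suppose that two subformulas have mazes of sides $m_1$ and $m_2$. For their conjunction, translate the second maze by $(m_1,m_1)$ and take the union. A lattice path must cross both mazes from corner to corner.

For their disjunction, let $m=m_1+m_2+1$. Translate the first maze by $(0,m_2+1)$ and the second by $(m_1+1,0)$. The rest of the large square consists of the rectangles
$$[0,m_1]\times[0,m_2]\quad\text{and}\quad[m_1+1,m]\times[m_2+1,m].$$
From these rectangles, include only the cells on the boundary of the large square. Since $m_1,m_2\ge1$, a lattice path from $(0,0)$ must follow the left or the bottom side to the initial corner of one of the two mazes. It can leave that maze only at its final corner, and then follows the boundary to $(m,m)$. This proves (a).

To obtain (b), apply the disjunction construction once more, to the maze of $\Phi$ and the maze
$$\{(0,0),(0,1),(2,0),(2,1),(2,2)\}.$$
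The latter has a single route, with offsets $0,-1,2,1,0$ and excess 8. Thus (b) holds and (a) is preserved. $\square$

### 3.3. Assignments as progressions

Let $\Phi$ have $v$ variables and $s\ge v$ leaves. We write $O^*(\cdot)$ to suppress factors polynomial in $s$.

Partition the variables into sets $V_1,V_2,V_3,V_4$ with $|V_1|=|V_2|=\mu$, where $\mu$ is sufficiently large. Our instance will consist of $B\ge2^{|V_3|}$ *blocks*. Within a block, the first term and the difference of an arithmetic progression determine $V_1$ and $V_2$. The number of the block determines $V_3$, and the updates supply $V_4$. The progressions are built with the Chinese remainder theorem, a familiar device in additive combinatorics (see for instance [14]).

Put $\kappa=\lceil2\log_2\mu\rceil$ and $P=2^{\kappa+1}$. Split each of $V_1$ and $V_2$ into $\lceil\mu/\kappa\rceil$ groups of at most $\kappa$ variables. For each group index $i$ choose a different prime $q_i$ with $2^\kappa<q_i<P$. For large $\mu$ there are enough such primes, by the prime number theorem. Let $M=\prod_iq_i$, and let $N=2^\nu$ be the smallest power of two with $N\ge M$. Then
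$$2^\mu\le N\le2^{1+(\kappa+1)\lceil\mu/\kappa\rceil}=2^{\mu+o(\mu)}.\tag{6}$$

Take the maze of Lemma 3.5. Let $m$ be its side, and put $\ell=2m=O^*(1)$. Choose the gates in pairwise different layers, subject to two rules:

- a gate for a variable in group $i$ of $V_1$ lies in a layer $j\equiv0\pmod{q_i}$;
- a gate for a variable in group $i$ of $V_2$ lies in a layer $j\equiv1\pmod{q_i}$.

Every wire offers at least $s$ suitable layers, so the gates can be chosen greedily. Layers $0$ and $\ell$ contain no gate.

Now put
$$K=B\ell,\qquad S=\ell+2,\qquad T=2N(\nu\ell+1),\qquad W=S(T+1)=O^*(N).$$
Block $b=0,\dots,B-1$ consists of the indices $k=b\ell+j$ with $0\le j\le\ell$. The integers $t=0,\dots,T$ are called *tracks*. In block $b$ and on track $t$, a gate *reads* the value of its variable as follows:

- the $p$th variable in group $i$ of $V_1$ or $V_2$ is the $p$th binary digit of $\lfloor t/2\rfloor\bmod q_i$;
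- the $p$th variable of $V_3$ is the $p$th binary digit of $b$;
- a variable of $V_4$ is $t\bmod2$.

Digits are counted from the least significant one.

For $k=b\ell+j$, let $U_k$ consist of the numbers $St+o$, where $t$ is a track and $o$ is the offset of a cell in layer $j$, with two restrictions. If the cell is a gate, its literal must be true for the value it reads. If $j\in\{0,\ell\}$, then $t$ must be even.

The two definitions of $U_k$ at an index shared by two blocks agree. The sets lie in $[-W,W]$, and they are nonempty by Lemma 3.5(b). Since $|o|\le m$, each element determines its track and its offset. All sets can be constructed in $O^*(BN)$ time.

It remains to choose $g$. Let $z$ be an assignment to $V_4$, and let $\tau_0,\dots,\tau_{B-1}$ be integers, called *slopes*. Define
$$r_0=0,\qquad r_{b\ell+j}=r_{b\ell}+j\tau_b\qquad(0\le j\le\ell).$$
The slopes are *admissible* if $0\le r_k\le\nu N\ell$ for all $k$. If layer $j$ contains a gate for a variable of $V_4$, let $e_{b\ell+j}$ be the value of that variable under $z$. Otherwise let $e_{b\ell+j}=0$. Put
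$$\rho_k=2r_k+e_k,\qquad g_k=S(\rho_k-\rho_{k-1}).\tag{7}$$
For admissible slopes we have $0\le\rho_k\le T$, and hence $|g_k|\le W$.

**Lemma 3.6.** (a) *If $\Phi$ is unsatisfiable, then $E(g)\ge K+8B$ for all $z$ and all admissible slopes.*

(b) *If $\Phi$ is satisfiable, there are an assignment $z$, a block $b$ and a residue class modulo $M$ such that $E(g)<K+8B$ for this $z$ and all admissible slopes with $\tau_b$ in that class.*

**Proof.** Write $u_k=St_k+o_k$. The $k$th term of $Q_g(u)$ is the square of
$$S\big((t_k-\rho_k)-(t_{k-1}-\rho_{k-1})\big)+(o_k-o_{k-1}).$$
This number is odd, and $|o_k-o_{k-1}|\le S-2$. So each block contributes either exactly $\ell$ or at least $\ell+8$ to $Q_g(u)$. It contributes $\ell$ if and only if $t_k-\rho_k$ is constant on the block and the offsets form a route of excess zero.

Suppose that $t_k-\rho_k$ is constant on block $b$. Both terms are even at $k=b\ell$, so the constant is $2a$ for some integer $a$. With $A=a+r_{b\ell}$ we obtain
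$$\lfloor t_{b\ell+j}/2\rfloor=A+j\tau_b,\qquad t_{b\ell+j}\bmod2=e_{b\ell+j}.$$
By the choice of their layers, all gates of the block read one and the same assignment on these tracks. Group $i$ of $V_1$ is given by $A\bmod q_i$, and group $i$ of $V_2$ by $(A+\tau_b)\bmod q_i$. The set $V_3$ is given by $b$, and $V_4$ by $z$.

(a) If some block contributed $\ell$, the assignment just described would satisfy $\Phi$ by Lemma 3.5(a). So every block contributes at least $\ell+8$.

(b) Fix a satisfying assignment. Let $z$ be its restriction to $V_4$, and let $b<2^{|V_3|}$ encode its restriction to $V_3$. By the Chinese remainder theorem there are integers $A_1$ and $A_2$ whose residues modulo the $q_i$ encode its restrictions to $V_1$ and $V_2$.

Suppose that $\tau_b\equiv A_2-A_1\pmod M$. Choose $0\le a<M$ with $a+r_{b\ell}\equiv A_1\pmod M$, and put $t_k=2a+\rho_k$ for all $k$. These numbers lie in $[0,T]$ and are even at the ends of all blocks. In block $b$ the gates read the satisfying assignment, so a route of excess zero is available. In every other block use the route of Lemma 3.5(b). This gives a feasible $u$ with $Q_g(u)=K+8(B-1)$. $\square$

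## 4. Sensitivity analysis under several changes

We first treat sequences of updates, which require many blocks. The results on two parameters need only one.

### 4.1. Repeated changes of demands or holding costs

Take $B=N$. To apply Lemma 3.6, every block must be given a slope in every residue class modulo $M$. Setting the slopes block by block would take about $N^2$ updates, which is too many. Giving all blocks the same slope takes few updates, but lets $r_k$ grow to about $N^2\ell$, which would make the lots too long.

We avoid both problems by superimposing triangular waves of equal height and doubling frequency, as in Takagi's nowhere differentiable function. A wave of high frequency is expensive to switch on or off, but it will be switched rarely.

For $c=\sum_{i=0}^{\nu-1}c_i2^i$ with $c_i\in\{0,1\}$, define
$$\tau_b(c)=\sum_{i=0}^{\nu-1}c_i\,2^i\,(-1)^{\lfloor2^{i+1}b/N\rfloor}\qquad(b=0,\dots,N-1).$$

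**Lemma 4.1.** (a) *These slopes are admissible for every $c$.*

(b) *For every $b$, the numbers $\tau_b(0),\dots,\tau_b(N-1)$ meet all residue classes modulo $M$.*

(c) *If $z$ is fixed and $c$ runs through $0,1,\dots,N-1$, the entries of $\lambda(g)$ change at most $3\nu N$ times in total.*

**Proof.** The sign of term $i$ is constant on each of $2^{i+1}$ runs of $N/2^{i+1}$ blocks. It is positive on the first run and then alternates. Hence term $i$ contributes between $0$ and $N\ell/2$ to each $r_k$. This proves (a).

Fix $b$. In every term with a negative sign, write $-c_i=(1-c_i)-1$. This shows that $\tau_b(c)$ runs through $N$ consecutive integers in some order. As $N\ge M$, (b) follows.

A change of digit $c_i$ changes $g$ by a vector that is constant on each of the $2^{i+1}$ runs. It therefore affects at most $2^{i+1}+1$ entries of $\lambda(g)$. The digit changes fewer than $N/2^i$ times, so it accounts for at most $3N$ changes. $\square$

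Let $|V_1|=|V_2|=|V_3|=\mu$, where $\mu\le v/3$ will be chosen below. For each of the $2^{v-3\mu}$ assignments $z$ in turn, and for $c=0,\dots,N-1$, we *test* whether
$$E(g)\ge E_0,\qquad\text{where }E_0=K+8N\le9K.$$
By Lemmas 3.6 and 4.1, $\Phi$ is satisfiable if and only if some test fails.

Moving to the next $z$ and resetting $c$ changes at most $K+1=O^*(N)$ entries of $\lambda(g)$. With Lemma 4.1(c), there are therefore $O^*(N)$ changes for each $z$. We now show that either of our two problems can carry out the tests.

**Case 1: Monitoring.** Use the instance of Lemma 3.4, in the demand version or the holding cost version. Start with $\lambda=(5KW,0,\dots,0)$ and monitor the plan $u^*$, which is optimal by Lemma 3.4(b).

To perform a test, first update those $\lambda_k$ with $k\ge1$ that differ from $\lambda(g)_k$. The plan remains optimal throughout, again by Lemma 3.4(b). Then give $\lambda_0$ the value prescribed in Lemma 3.4(a). The plan ceases to be optimal exactly if the test fails. If it is still optimal, reset $\lambda_0$ to $5KW$ and continue. This adds at most two updates per test.

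**Case 2: Reoptimization with constant costs.** Use the demand version with $R=W$ and $\lambda=\lambda(g)$, and convert it to unit holding costs by Lemma 3.2.

Fix any $\bar u\in U_0\times\dots\times U_K$. The cost of its plan is an affine function of the demands, so we can maintain it in constant time per update. By Lemma 3.3 and (5), this cost exceeds the optimal cost by $2(Q_g(\bar u)-E(g))$. The reported optimal cost therefore determines $E(g)$.

In both cases we perform $O^*(N)$ updates for each $z$. Computing $g$, $\lambda$ and the other auxiliary quantities takes $O^*(N)$ time per test.

Next we adjust the size of the instances. Put
$$w_0=250W=O^*(N),\qquad n_0=(K+2)w_0=O^*(N^2).$$
In Case 1, a cluster has at most $2W+2$ points. In Case 2, points of consecutive clusters are at most $5L=250W$ periods apart. So in both cases the instances have at most $n_0$ periods, and they are $w_0$-bounded after every update.

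Given $0<\gamma\le1$, extend the horizon to $n=\max\{n_0,\lceil w_0^{1/\gamma}\rceil\}$ periods. If $f$ is the common setup cost, give each added period setup cost $f$, holding cost 1 and demand $f+1$. All holding costs are at least 1. By (2), every optimal plan then has a setup in every added period, so these periods contribute only a constant. We include these setups in the monitored plan.

All data are integers bounded by a polynomial in $KW\le n$. The instances are $w$-bounded for $w=\lceil n^\gamma\rceil\ge w_0$. Moreover, either $n=n_0$ or $w=O(w_0)$, and hence
$$\min\{n,w^2\}=O^*(N^2).$$

Now suppose that an algorithm has polynomial preprocessing time and amortized update time $O(\min\{n,w^2\}^{1-\varepsilon})$. We may assume that $0<\varepsilon\le\frac12$. Constructing and preprocessing the instance takes $O^*(N^C)$ time, for a constant $C\ge1$ that depends only on the algorithm and on $\gamma$. For each $z$, the updates and tests take
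$$O^*(N\cdot N^{2-2\varepsilon}+N^2)=O^*(N^{3-2\varepsilon})$$
time. Choose $\mu=\lfloor v/(3C)\rfloor$. By (6), satisfiability of $\Phi$ is decided in time
$$O^*\big(N^C+2^{v-3\mu}N^{3-2\varepsilon}\big)=O^*\big(2^{v/3+o(v)}+2^{v-2\varepsilon\mu+o(v)}\big).$$
This is $2^{(1-\delta)v}s^{O(1)}$ with $\delta=\varepsilon/(2C)$. We have proved our main result.

**Theorem 4.2.** *Assume the formula hypothesis. Fix $0<\gamma\le1$ and $\varepsilon>0$, and let $w=\lceil n^\gamma\rceil$. For $w$-bounded instances with polynomially bounded integer data, none of the following problems can be solved with polynomial preprocessing time and amortized update time $O(\min\{n,w^2\}^{1-\varepsilon})$:*

(a) *monitoring, when all setup costs are equal and only demands change;*

(b) *monitoring, when all setup costs are equal and only holding costs change;*

(c) *reoptimization, when all setup costs are equal, all holding costs are 1, and only demands change.*

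The sequence of updates depends only on $\Phi$. The theorem therefore also holds for algorithms that know all updates in advance.

### 4.2. Two demands or two holding costs

Suppose that we are given an instance, an optimal plan and at most $n$ *scenarios*. Each scenario assigns new values to the same few parameters. We ask whether the plan is optimal in all scenarios. Solving them separately takes $O(n^2)$ time.

If the scenarios concern one parameter, $O(n)$ time suffices. The cost of every plan is affine in that parameter, so the given plan is optimal on an interval, and only the two extreme scenarios need to be solved.

For two parameters, take $B=1$, $V_3=V_4=\emptyset$ and $\mu=v/2$, adding a dummy variable if necessary. The slopes $\tau=0,\dots,N-1$ are admissible and meet all residue classes modulo $M$. By (7), all $g_k$ with $1\le k\le K$ equal $\bar g=2S\tau$. Hence
$$\lambda(g)=(-2\bar g,0,\dots,0,2\bar g).\tag{8}$$

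Use the instance of Lemma 3.4 with $\lambda=(5KW,0,\dots,0)$, for which $u^*$ is optimal. For each $\tau$, take as a scenario the vector $\lambda$ of Lemma 3.4(a) with $E_0=K+8$. Only $\lambda_0$ and $\lambda_K$ differ from their initial values. So the scenarios concern two fixed demands or, in the holding cost version, two fixed holding costs. By Lemma 3.6, $u^*$ is optimal in all $N$ scenarios if and only if $\Phi$ is unsatisfiable.

As in Subsection 4.1, extend the horizon to $n=250W(K+2)\ge N$ periods. Now $K=\ell$, so $n=O^*(N)$, and the whole input can be constructed in $O^*(N)$ time. An $O(n^{2-\varepsilon})$ algorithm with $0<\varepsilon\le1$ would decide satisfiability in time $O^*(2^{(1-\varepsilon/2)v+o(v)})$. This gives the following.

**Theorem 4.3.** *Assume the formula hypothesis, and let $\varepsilon>0$. Given an instance, an optimal plan and at most $n$ scenarios for the demands of two fixed periods, one cannot decide in $O(n^{2-\varepsilon})$ time whether the plan is optimal in all scenarios. The same holds for the holding costs of two fixed periods. Both statements hold with equal setup costs and polynomially bounded integer data.*

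### 4.3. Two setup costs

After one forward and one backward recursion, the effect of lowering any single setup cost can be evaluated in constant time [18, Subsection 4.1]. We show that this does not extend to pairs.

Take the sets $U_k$ of Subsection 4.2 without the element $\Omega$. Construct the instance of Lemma 3.3 with $R=W$ and the standard gaps. Let $\bar g$ range over the values $2S\tau$, $0\le\tau<N$, all of which lie in $[0,W]$. Replace the first and the last point by the clusters
$$\{C_{-1}-(4\bar g,\bar g)\}_{\bar g}\quad\text{and}\quad\{C_{K+1}+(\bar g,4\bar g)\}_{\bar g}.$$
Add the new end points $C_{-1}-(2L,2L)$ and $C_{K+1}+(2L,2L)$, and let all setup costs be $L^2/2$. Within each new cluster, coordinates differ by at most $4R$. The differences between consecutive clusters remain in $[L,5L]$. So Lemma 3.1 applies.

Fix $\bar g$ and set the setup costs of the two corresponding points to zero. By Lemma 3.1, every optimal plan uses both points and no other point of their clusters. The part of the horizon between them is an instance of Lemma 3.3. In it, $\Delta H_0$ and $\Delta D_{K+1}$ exceed their standard values by $4\bar g$, while $\Delta D_0$ and $\Delta H_{K+1}$ exceed theirs by $\bar g$. By (4), its vector $\lambda$ is exactly (8).

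As in Case 2 of Subsection 4.1, we obtain $E(g)$ by comparing the optimal cost with the cost of a reference plan. This plan uses the two points and a fixed $\bar u$, and (1) gives its cost in $O(K)$ time.

By Lemma 3.6, the $N$ optimal costs decide whether $\Phi$ is satisfiable. After applying Lemma 3.2, the instance has unit holding costs and $n=\Theta(KW)=O^*(N)$ periods, with $n\ge N$. The running time estimate of Subsection 4.2 applies again.

**Theorem 4.4.** *Assume the formula hypothesis, and let $\varepsilon>0$. Given an instance and at most $n$ pairs of periods, one cannot compute in total time $O(n^{2-\varepsilon})$ the optimal cost that results, for each pair separately, from setting its two setup costs to zero. This holds even if the instance has equal setup costs, unit holding costs and polynomially bounded integer data.*

## 5. Concluding remarks

Table 1 collects the bounds. The lower bounds assume the formula hypothesis, and in the last row $w=\lceil n^\gamma\rceil$ for a fixed $0<\gamma\le1$.

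**Table 1.** Complexity of sensitivity analysis in the Wagner–Whitin model

| Task | Upper bound | Lower bound |
|---|---|---|
| Check a plan in $n$ scenarios for one parameter | $O(n)$ | – |
| The same for two demands or two holding costs | $O(n^2)$ | $n^{2-o(1)}$ |
| Evaluate $n$ single setup cost reductions [18] | $O(n)$ | – |
| Evaluate $n$ pairs of setup cost reductions | $O(n^2)$ | $n^{2-o(1)}$ |
| Monitoring or reoptimization, per update | $O(\min\{n,w^2\log w\log n\})$ | $\min\{n,w^2\}^{1-o(1)}$ |

The lower bounds carry over to every model that contains the Wagner–Whitin model, including the one with arbitrary marginal production costs studied in [18]. In that model (3) may fail, and direct multiplication of the distance tables takes $O(w^3\log n)$ time per update. We do not know the correct dependence on $w$ there.

Two further questions remain. Theorem 4.2 relies on changes of demands or holding costs, and it leaves open the update time for short lots when only setup costs change. Also, all our bounds concern exact optimality, and the cost differences in our instances are small relative to the total cost. It would be interesting to know the best update time, as a function of the tolerance, when a plan only has to remain nearly optimal.

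## References

[1] A. Abboud and K. Bringmann, Tighter connections between Formula-SAT and shaving logs, in: Proc. ICALP (2018).

[2] A. Abboud and S. Dahlgaard, Popular conjectures as a barrier for dynamic planar graph algorithms, in: Proc. FOCS (2016).

[3] A. Abboud, T.D. Hansen, V. Vassilevska Williams and R. Williams, Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made, in: Proc. STOC (2016).

[4] A. Aggarwal and J.K. Park, Improved algorithms for economic lot size problems, Oper. Res. 41 (1993) 549–571.

[5] E. Allender, D.A.M. Barrington, T. Chakraborty, S. Datta and S. Roy, Planar and grid graph reachability problems, Theory Comput. Syst. 45 (2009) 675–723.

[6] J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783 (2026).

[7] A. Apostolico, M.J. Atallah, L.L. Larmore and S. McFaddin, Efficient parallel algorithms for string editing and related problems, SIAM J. Comput. 19 (1990) 968–988.

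[8] K. Bringmann, N. Fischer, I. van der Hoog, E. Kipouridis, T. Kociumaka and E. Rotenberg, Dynamic dynamic time warping, arXiv:2310.18128 (2023).

[9] S. Chi and J. Lian, A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs, arXiv:2611.37194 (2026).

[10] J. Fakcharoenphol and S. Rao, Planar graphs, negative weight edges, shortest paths, and near linear time, J. Comput. System Sci. 72 (2006) 868–889.

[11] A. Federgruen and M. Tzur, A simple forward algorithm to solve general dynamic lot sizing models with $n$ periods in $O(n\log n)$ or $O(n)$ time, Management Sci. 37 (1991) 909–925.

[12] Z. Galil and R. Giancarlo, Speeding up dynamic programming with applications to molecular biology, Theoret. Comput. Sci. 64 (1989) 107–118.

[13] P. Gawrychowski and W. Janczewski, Conditional lower bounds for variants of dynamic LIS, arXiv:2102.11797 (2021).

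[14] B. Green and I.Z. Ruzsa, On the arithmetic Kakeya conjecture of Katz and Tao, Period. Math. Hungar. 78 (2019) 135–151.

[15] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi, After ETH: foundations of subexponential parameterized algorithms, arXiv:2612.03668 (2026).

[16] M. Künnemann, R. Paturi and S. Schneider, On the fine-grained complexity of one-dimensional dynamic programming, arXiv:1703.00941 (2017).

[17] K. Richter, Stability of the constant cost dynamic lot size model, European J. Oper. Res. 31 (1987) 61–65.

[18] S. Van Hoesel and A. Wagelmans, Sensitivity analysis of the economic lot-sizing problem, Discrete Appl. Math. 45 (1993) 291–312.

[19] A. Wagelmans, S. Van Hoesel and A. Kolen, Economic lot sizing: an $O(n\log n)$ algorithm that runs in linear time in the Wagner–Whitin case, Oper. Res. 40 (1992) S145–S156.

[20] H.M. Wagner and T.M. Whitin, Dynamic version of the economic lot size model, Management Sci. 5 (1958) 89–96.
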